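\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage{url}

\newcommand*{\X}{\textsf{X}}
\newcommand*{\Oh}{\textsf{O}}
\newcommand*{\E}{\phantom{\textsf{O}}}
\newcommand{\Prop}[1]{\textsf{P#1}}
\renewcommand*{\qed}{~\hfill$\square$}

\begin{document}

\title{Exactly 43 Moves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{Optimal Play in Ultimate Tic-Tac-Toe When Won Fields Remain Playable}
\institute{}
\maketitle

\begin{abstract}
Ultimate Tic-Tac-Toe is played on nine tic-tac-toe grids, called fields, and every move selects the field in which the opponent has to answer. We consider the rules under which a won field remains playable until it is full. For these rules, Bertholon, G\'eraud-Stewart, Kugelmann, Lenoir and Naccache showed that the first player's fastest forced win takes between 29 and 43 moves.

We show that it takes exactly 43 moves; that the second player has a strategy leaving her opponent a single way to win within 43 moves; and that every optimal strategy starts in the centre of the central field. The proofs use no computer search.
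\end{abstract}

\section{Introduction}

The board of Ultimate Tic-Tac-Toe (U3T) is a $3\times3$ array of \emph{fields}, and each field is a $3\times3$ array of \emph{spots}. Fields, and spots within a field, are numbered as follows:
\[
\begin{array}{|c|c|c|}
\hline \,0\,&\,1\,&\,2\,\\ \hline 3&4&5\\ \hline 6&7&8\\ \hline
\end{array}
\]
Spot $j$ of field $i$ is written $(i,j)$. A \emph{line} is a row, a column or a diagonal of this array. We keep the rules and the players' names of Bertholon et al.~\cite{BGKLN}. Xavier (\X) and Olivia (\Oh) take turns marking a free spot, and Xavier starts wherever he likes. A move $(i,j)$ \emph{sends} the opponent to field $j$:
\begin{itemize}
\item if field $j$ has a free spot, the opponent must play in it;
\item if field $j$ is full, the opponent has a \emph{free choice} among all free spots.
\end{itemize}
A field is won, once and for all, by the first player to occupy a line of spots in it. The game is won by the first player to win a line of fields. A player sent to a field that is won but not full must still play there.\footnote{In another common variant, studied for instance in \cite{Rashid}, a won field accepts no further marks. We make no claim about that variant.}

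Moves are numbered from $1$ and both players' moves are counted, so Xavier plays the odd ones. A winning strategy for Xavier is \emph{optimal} if its longest game is as short as possible. By \cite[Lemmas 3 and 4]{BGKLN}, this length lies between 29 and 43. We determine it.

\begin{theorem}\label{thm:main}
Under the rules above, an optimal winning strategy for Xavier takes exactly 43 moves in the worst case. Moreover, Olivia has a strategy against which Xavier can win within 43 moves in only one way, namely by the 43-move game of Table~\ref{tab:game}.
\end{theorem}

\begin{table}[!ht]
\centering
\caption{The only game that Xavier wins within 43 moves against the strategy of Section~\ref{sec:strategy}.}\label{tab:game}
\begin{tabular}{l@{\qquad}l@{\qquad}l@{\qquad}l}
\toprule
Moves & Olivia & Xavier & Successive values of $x$\\
\midrule
1 & & $(4,4)$ & \\
2--15 & $(4,x)$ & $(x,4)$ & $6,7,8,1,2,3,5$\\
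16--17 & $(4,0)$ & $(0,0)$ & \\
18--31 & $(0,x)$ & $(x,0)$ & $1,2,3,5,6,7,8$\\
32--33 & $(0,4)$ & $(8,8)$ & \\
34--43 & $(8,x)$ & $(x,8)$ & $1,2,3,6,5$\\
\bottomrule
\end{tabular}
\end{table}

\section{A delaying strategy for Olivia}\label{sec:strategy}

That Xavier can force a win has been known informally since at least 2013. Breitner~\cite{Breitner} reports a strategy found by Lohner, and notes that it was already known. Bertholon et al.~\cite{BGKLN} analysed the winning strategy formally and proved the bounds 29 and 43. Diamond~\cite{Diamond} later proposed random openings as a way of avoiding it. We know of no earlier improvement of either bound.

Two of our tools come from \cite{BGKLN}. One is to confine Xavier to two fields, as in their Lemmas 6 and 7. The other is to spread his marks over distinct fields, as in their Lemma 5 and Remark 2, which is how the bound 29 is obtained. The new ingredient is that, after almost any departure from the known winning strategy in the early game, Olivia can obtain a free choice for herself and use it to confine Xavier until move 43.

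As in \cite{BGKLN}, a spot $(i,i)$ is called a \emph{double}. To \emph{mirror} a move $(i,j)$ with $i\ne j$ is to answer it with $(j,i)$. We say that Olivia \emph{resists} from a position if she can prevent Xavier from winning at move 43 or earlier.

Olivia's strategy has three phases. We describe here her moves and the answers she expects. At Xavier's first unexpected move, she switches to the relevant procedure of Section~\ref{sec:analysis}, and resists.

\subsection{Opening}
Xavier is expected to start with a double $(a,a)$. Olivia then selects a field $b\neq a$. If $a=4$ she takes $b=0$. If $a\ne4$ she takes a field $b$ that is on no line with $a$. Such a field exists, because the lines through $a$ then cover at most six other fields.
\begin{enumerate}
\item In field $a$, Olivia takes the three spots of a row containing neither $a$ nor $b$, in increasing order. This wins field $a$.
\item She takes the four other free spots different from $b$, in increasing order. Xavier is expected to mirror each of her first seven moves.
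\item She plays $(a,b)$ at move 16. Xavier is expected to answer $(b,b)$.
\end{enumerate}

\subsection{Middlegame}
\begin{enumerate}
\item Olivia plays the seven spots $(b,x)$ with $x\notin\{a,b\}$, in increasing order. Xavier is expected to mirror each of them.
\item She plays $(b,a)$ at move 32, which gives Xavier a free choice.
\end{enumerate}
At this point fields $a$ and $b$ are full and contain one \X{} each. In every other field Xavier has spots $a$ and $b$, and the remaining spots are free (Figure~\ref{fig:boards}).

\subsection{Endgame}
If $a\ne4$, we shall see that Olivia resists whatever Xavier does. If $a=4$, Xavier is expected to play $(8,8)$. Olivia then plays $(8,1)$, $(8,2)$, $(8,3)$, $(8,6)$ and $(8,5)$, and Xavier is expected to mirror all five moves.

\begin{figure}[!ht]
\centering
\setlength{\tabcolsep}{3pt}
\begin{tabular}{|ccc|ccc|ccc|}
\hline
\X&\Oh&\Oh&\X&\E&\E&\X&\E&\E\\
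\Oh&\Oh&\Oh&\E&\X&\E&\E&\X&\E\\
\Oh&\Oh&\Oh&\E&\E&\E&\E&\E&\E\\ \hline
\X&\E&\E&\Oh&\Oh&\Oh&\X&\E&\E\\
\E&\X&\E&\Oh&\X&\Oh&\E&\X&\E\\
\E&\E&\E&\Oh&\Oh&\Oh&\E&\E&\E\\ \hline
\X&\E&\E&\X&\E&\E&\X&\E&\E\\
\E&\X&\E&\E&\X&\E&\E&\X&\E\\
\E&\E&\E&\E&\E&\E&\E&\E&\E\\ \hline
\end{tabular}
\qquad
\begin{tabular}{|ccc|ccc|ccc|}
\hline
\X&\Oh&\Oh&\X&\E&\E&\X&\E&\E\\
\Oh&\Oh&\Oh&\E&\X&\E&\E&\X&\E\\
\Oh&\Oh&\Oh&\E&\E&\X&\E&\E&\X\\ \hline
\X&\E&\E&\Oh&\Oh&\Oh&\X&\E&\E\\
\E&\X&\E&\Oh&\X&\Oh&\E&\X&\E\\
\E&\E&\X&\Oh&\Oh&\Oh&\E&\E&\E\\ \hline
\X&\E&\E&\X&\E&\E&\X&\Oh&\Oh\\
\E&\X&\E&\E&\X&\E&\Oh&\X&\E\\
\E&\E&\X&\E&\E&\E&\Oh&\E&\X\\ \hline
\end{tabular}
\caption{The game of Table~\ref{tab:game} after move 32 (\emph{left}) and after move 41 (\emph{right}). On the right Xavier has won fields $1,2,3,6,8$, which contain no line.}\label{fig:boards}
\end{figure}

\section{Strategy analysis}\label{sec:analysis}

For $i\ne j$, the \emph{pair} $\{i,j\}$ consists of the spots $(i,j)$ and $(j,i)$. It is \emph{empty}, \emph{open} or \emph{complete} according as zero, one or two of these spots are marked, no matter by whom. A move $(i,j)$ in an empty pair can always be mirrored, since $(j,i)$ is a free spot of the field to which the opponent is sent.

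The board is \emph{symmetric} if no pair is open. Field $i$ is \emph{exhausted} if $(i,i)$ is marked and all eight pairs containing $i$ are complete. On a symmetric board, a field is exhausted if and only if it is full. Any $t$ exhausted fields account for $81-(9-t)^2$ marks, that is, for
\[
17,\quad 32,\quad 45 \qquad\text{marks when } t=1,2,3.
\]

In the procedures below we let play go on even if someone has won. This is harmless. A win by Olivia only helps her to resist, and since won fields stay won, it is enough to check at the end of a procedure that Xavier has no line of fields.

\subsection{Confining and spreading}

\begin{lemma}\label{lem:hold}
Suppose that Xavier has been sent to field $v$, that $(v,v)$ is marked, and that the only open pair containing $v$ is $\{v,u\}$, with $(v,u)$ free. If Olivia mirrors every move other than $(v,u)$, then Xavier plays only in field $v$ until he plays $(v,u)$, which he eventually does. All the new marks lie in pairs containing $v$, and none of these pairs is left open.
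\end{lemma}

\begin{proof}
While $(v,u)$ is free, field $v$ is not full, so Xavier must play there. Any move other than $(v,u)$ lies in an empty pair. Mirroring it completes that pair and sends Xavier back to $v$. This can happen only finitely often. \qed
\end{proof}

In this situation we say that Olivia \emph{holds Xavier in $v$ until $(v,u)$}.

\begin{lemma}\label{lem:trap}
Let $d\ne e$. Suppose that the board is symmetric, that $(d,d)$ and $(e,e)$ are marked, and that Xavier has been sent to $d$. Olivia can make Xavier play only in fields $d$ and $e$, with all new marks lying in pairs that contain $d$ or $e$, until a position is reached in which:
\begin{itemize}
\item the board is symmetric, $d$ is exhausted, and Xavier has a free choice;
\item $\{e,x\}$ is complete for every $x\notin\{d,e\}$ such that $\{d,x\}$ was initially empty.
\end{itemize}
\end{lemma}

\begin{proof}
If $d$ is not full, Xavier plays some $(d,x)$ in an empty pair. There are two cases.
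\begin{itemize}
\item If $x=e$, or if $\{e,x\}$ is complete, Olivia plays $(x,d)$.
\item Otherwise $\{e,x\}$ is empty. Olivia plays $(x,e)$ and holds Xavier in $e$ until $(e,x)$. The spot $(x,d)$ is still free, and she plays it.
\end{itemize}
In both cases the board is symmetric again and Xavier is sent to $d$. If $x\ne e$, the pair $\{e,x\}$ is now complete. Olivia repeats this until $d$ is full. An initially empty pair $\{d,x\}$ with $x\ne e$ can only be completed in a round that begins with $(d,x)$, which gives the last claim. \qed
\end{proof}

The next lemma turns a free choice into a long delay. Let $a,c,e$ be fields with $a\notin\{c,e\}$, where $c=e$ is allowed, and put $H=\{a,c,e\}$. We use four properties of a position:
\begin{itemize}
\item \textbf{\Prop1}: the board is symmetric, $a$ is exhausted, and Olivia has a free choice.
\item \textbf{\Prop2}: the marked doubles are exactly the $(h,h)$ with $h\in H$, and every complete pair meets $H$.
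\item \textbf{\Prop3}: Xavier has won no field outside $H$.
\item \textbf{\Prop4}: $H$ is not a line, or Xavier has not won field $a$.
\end{itemize}

\begin{lemma}\label{lem:free}
If \Prop1--\Prop4 hold, then Olivia resists.
\end{lemma}

\begin{proof}
Two distinct fields lie on at most one line. So among the at least six fields outside $H$, at most three form a line with two fields of $H$. Olivia chooses a field $d\notin H$ that does not, and plays $(d,d)$. She then applies Lemma~\ref{lem:trap} to $d$ and $e$.

At the end, $a$ and $d$ are exhausted. By \Prop2, the pairs $\{d,x\}$ with $x\notin H\cup\{d\}$ were initially empty, so the corresponding pairs $\{e,x\}$ are now complete. Thus $e$ is exhausted too, except possibly for the pair $\{e,c\}$ when $c\neq e$. At least $45-2=43$ moves have therefore been played.

By \Prop3, the fields won by Xavier belong to $H\cup\{d\}$. By the choice of $d$, the only possible line in this set is $H$ itself. As field $a$ was already full, \Prop4 shows that Xavier has not won such a line. \qed
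\end{proof}

When it is Xavier who has the free choice, we use a variation on the spreading strategy of \cite{BGKLN}.

\begin{lemma}\label{lem:spread}
Let $u\neq v$, and let $Q$ be the set of the seven other fields. Suppose that the 49 spots $(x,y)$ with $x,y\in Q$ are free, and that Xavier has a free choice.
\begin{enumerate}
\item[(i)] Suppose that the other 32 spots are marked, and that Xavier plays move 33 in field $f$. For any set $R$ with $f\in R\subseteq Q$, Olivia can ensure that moves $33,35,\dots,31+2|R|$ are played in distinct fields of $R$.
\item[(ii)] Suppose that the other 32 spots are marked, except for one empty pair $\{v,j\}$ with $j\in Q$. Olivia can ensure that, up to and including move 43, Xavier adds at most one mark to each field of $Q\setminus\{j\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Call a field of $R$ \emph{waiting} if, since the given position, Xavier has neither played in it nor been sent to it. As long as some field is waiting, Olivia follows this rule when sent to a field $y\in Q$: she plays $(y,y)$ if $y$ is waiting, and otherwise she plays $(y,r)$ for any waiting $r$.

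We claim that whenever Xavier is to move, the spots $(x,r)$ and $(r,x)$ are free for all $x\in Q$ and all waiting $r$. This holds at the start. After Xavier's move $(x,y)$ the field $x$ is not waiting, so the move takes one of these spots only if $y$ is waiting, and then $x\ne y$. The spot prescribed for Olivia is therefore free. The field to which she sends Xavier stops waiting, and the two new marks involve no other waiting field. This proves the claim.

It also shows that the field to which Xavier is sent has at least six free spots, so he must play there. Hence he visits the fields of $R$ one after another.

(ii) Olivia uses the same rule with $R=Q$. It also applies if Xavier starts with $(v,j)$, which she answers with $(j,j)$. The only situation it does not cover is the move $(j,v)$, which Xavier may play on his first visit to $j$.
\begin{itemize}
\item If $(v,j)$ is then free, Olivia plays it. Field $j$ still has at least six free spots, so Xavier makes one more move there, and Olivia returns to the rule.
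\item Otherwise field $v$ is full. Olivia uses her free choice to play the double of a waiting field, if one remains.
\end{itemize}
The claim is preserved in both cases. So, up to and including his first move in the last waiting field, Xavier plays only once in each field of $Q\setminus\{j\}$. He starts at move 31 and visits all seven fields of $Q$, so that last move has number at least 43. \qed
\end{proof}

\subsection{Departures from the opening}

The first statement is \cite[Lemma 6]{BGKLN}. We derive it from the lemmas above for completeness.

\begin{lemma}\label{lem:double}
If Xavier's first move is not a double, then Olivia resists.
\end{lemma}

\begin{proof}
Let the move be $(i,j)$. Olivia plays $(j,j)$, holds Xavier in $j$ until $(j,i)$, and plays $(i,i)$. The board is symmetric, and the pairs $\{i,x\}$ with $x\notin\{i,j\}$ are empty. Lemma~\ref{lem:trap} with $d=i$ and $e=j$ therefore exhausts both fields. Olivia then applies Lemma~\ref{lem:spread}(i) with $R=Q$. After move 45, Xavier has one mark in each field other than $i$ and $j$, so he has won at most two fields. \qed
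\end{proof}

\begin{lemma}\label{lem:opening}
Let $1\le k\le8$. Suppose that Xavier started with $(a,a)$ and mirrored Olivia's first $k-1$ moves, and that her $k$-th move is $(a,p)$. Assume that $k\le2$ or that Olivia has now won field $a$. Then Olivia resists in each of the following cases:
\begin{itemize}
\item $k\le7$ and Xavier does not answer $(p,a)$;
\item $k=8$ and Xavier does not answer $(p,p)$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose first that $k=8$ and that Xavier answers $(p,a)$. Then $a$ is exhausted, Xavier has one mark in each field, and Olivia has a free choice. She plays any double $(c,c)$ with $c\ne a$. Field $c$ now has seven free spots, and she mirrors Xavier's next six moves there. Let $(c,e)$ be his seventh. She plays $(e,e)$ and holds him in $e$ until $(e,c)$. This sends her to the full field $c$. Properties \Prop1--\Prop4 hold for $a,c,e$, and Lemma~\ref{lem:free} applies.

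In all other cases Xavier answers $(p,c)$ with $c\ne a$, and $c\ne p$ if $k=8$. Let $J$ be the set of the $k-1$ fields in which he has mirrored, and put
\[
W=\{0,\dots,8\}\setminus\bigl(J\cup\{a,p,c\}\bigr).
\]
If $c\ne p$, Olivia plays $(c,c)$ and holds Xavier in $c$ until $(c,p)$. If $c=p$, this step is skipped. Either way she has now been sent to $p$, and the following facts hold:
\begin{itemize}
\item the only open pair is $\{a,p\}$, with $(p,a)$ free;
\item the marked doubles are $(a,a)$ and $(c,c)$, and every complete pair contains $a$ or $c$;
\item the pairs $\{a,x\}$ with $x\in W$ are empty;
\item Xavier has at most one mark in each field other than $c$.
\end{itemize}

\smallskip
\noindent\emph{Case 1: Olivia has won field $a$, or no field of $W$ forms a line with $a$ and $c$.}

We first define a field $e\notin\{a,c\}$.
\begin{itemize}
\item If $W$ is empty, put $e=p$. Here $c\ne p$, since $c=p$ and $W=\emptyset$ would force $k=8$.
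\item If $W$ is not empty, Olivia plays $(p,a)$, which makes the board symmetric. She mirrors Xavier's moves in field $a$ until he takes the last of the spots $(a,x)$ with $x\in W$. Call this move $(a,e)$. She does not mirror it.
\end{itemize}
In both situations Olivia has been sent to $e$, the double $(e,e)$ is free, and the only open pair is $\{a,e\}$, with $(e,a)$ free. She plays $(e,e)$ and holds Xavier in $e$ until $(e,a)$.

The board is now symmetric, and all pairs containing $a$ are complete, except possibly $\{a,c\}$. If that pair is empty, Olivia plays $(a,c)$ and holds Xavier in $c$ until $(c,a)$. She has then been sent to the exhausted field $a$, so \Prop1 holds.

The only new double is $(e,e)$, every newly completed pair meets $H=\{a,c,e\}$, and Xavier has at most one mark in each field outside $H$. This gives \Prop2 and \Prop3. If Olivia has won field $a$, then \Prop4 holds. If not, then $k\le2$, so $|W|\ge5$ and $e\in W$. The assumption of Case 1 then says that $H$ is not a line, and \Prop4 holds again. Olivia resists by Lemma~\ref{lem:free}.

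\smallskip
\noindent\emph{Case 2: Olivia has not won field $a$, and $\{a,c,z\}$ is a line for some $z\in W$.}

Here $k\le2$, so $|J|\le1$. Olivia plays $(p,a)$ and applies Lemma~\ref{lem:trap} with $d=a$ and $e=c$. At the end the board is symmetric, $a$ is exhausted, and Xavier has a free choice. He has at most one mark in each field other than $a$ and $c$, and all spots $(x,y)$ with $x,y\notin\{a,c\}$ are free.

The pairs $\{c,x\}$ with $x\in W$ are complete, and so is $\{c,p\}$ if $c\ne p$. Hence either $c$ is exhausted, or $J=\{j\}$ with $j\neq c$ and $\{c,j\}$ is the only empty pair containing $c$.

In the first event, Lemma~\ref{lem:spread}(i) with $R=Q$ leaves Xavier with at most two marks in each field outside $\{a,c\}$ after move 43, so he has won at most two fields. In the second event, Lemma~\ref{lem:spread}(ii) gives the same bound for the fields outside $\{a,c,j\}$. Since $j\notin W$, we have $j\ne z$, so $\{a,c,j\}$ is not a line. Olivia resists in both events. \qed
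\end{proof}

\subsection{Departures from the middlegame}

\begin{lemma}\label{lem:middle}
Suppose that Xavier started with $(a,a)$, mirrored Olivia's first seven moves, and answered her eighth move $(a,b)$ with $(b,b)$. Suppose that Olivia has since played only spots $(b,x)$ with $x\notin\{a,b\}$, the latest being $(b,p)$, and that Xavier has mirrored the earlier ones. If he does not answer $(p,b)$, then Olivia resists.
\end{lemma}

\begin{proof}
The spot $(p,a)$ was marked in the opening, so Xavier's answer is $(p,c)$ with $c\notin\{a,b\}$. If $c\ne p$, the open pairs are $\{a,b\}$, $\{b,p\}$ and $\{p,c\}$. Olivia then plays $(c,c)$ and holds Xavier in $c$ until $(c,p)$. If $c=p$, this step is skipped.

Either way she has been sent to $p$, and she plays $(p,b)$. The only open pair is now $\{a,b\}$, with $(b,a)$ free, and $(b,b)$ is marked. She holds Xavier in $b$ until $(b,a)$. This sends her to the exhausted field $a$ on a symmetric board.

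Properties \Prop1 and \Prop2 hold for $a$, $c$ and $e=b$. Xavier has at most two marks in each field outside $\{a,b,c\}$, and a single mark in field $a$. This gives \Prop3 and \Prop4, and Lemma~\ref{lem:free} applies. \qed
\end{proof}

\subsection{Departures from the endgame}

We now start from the position after move 32 described in Section~\ref{sec:strategy}. Fields $a$ and $b$ are exhausted and Xavier has won neither. Lemma~\ref{lem:spread}(i) is available, with $Q$ the set of the seven other fields.

\begin{lemma}\label{lem:offcentre}
If $a\ne4$, then Olivia resists from this position.
\end{lemma}

\begin{proof}
She applies Lemma~\ref{lem:spread}(i) with $R=Q$. After move 45, Xavier has exactly three spots in each field of $Q$, two of which are $a$ and $b$. No line contains both $a$ and $b$, so he has not won any field. \qed
\end{proof}

\begin{lemma}\label{lem:end}
If $a=4$ and $b=0$, Olivia can play from this position so that Xavier wins within 43 moves only if moves 33--43 are those of Table~\ref{tab:game}.
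\end{lemma}

\begin{proof}
The only lines avoiding fields $0$ and $4$ are $\{2,5,8\}$ and $\{6,7,8\}$, so Xavier needs field $8$. Let $(f,g)$ be move 33.
\begin{itemize}
\item If $f\ne8$, Olivia applies Lemma~\ref{lem:spread}(i) with $R=Q\setminus\{8\}$. None of the moves $33,35,\dots,43$ is in field $8$, so she resists.
\item If $f=8$ and $g\ne8$, she applies it with $R=Q$. After move 45, Xavier's spots in field $8$ are $0,4,g$. They do not form a line, so she resists.
\end{itemize}

Suppose then that move 33 is $(8,8)$, and put $S=\{1,2,3,6,8\}$. This set contains no line. Fields $5$ and $7$ hold only two \X{} each, so Xavier cannot win as long as he plays only in fields of $S$.

Olivia deals with $p=1,2,3,6$ in turn. At the start of each stage she has been sent to field $8$, the board is symmetric, and $\{8,p\}$ is empty. She plays $(8,p)$ and mirrors every move $(p,x)$ with $x\notin\{p,8\}$. Call each such move together with its mirror a \emph{detour}. Since $(p,8)$ is free, Xavier stays in field $p$ until he plays $(p,p)$ or $(p,8)$.
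\begin{itemize}
\item If he plays $(p,p)$, Olivia plays $(p,8)$ herself. The board is symmetric, $(8,8)$ is marked, and Xavier is sent to field $8$. She mirrors all his moves until that field is exhausted. Fields $0$, $4$ and $8$ are then exhausted, so at least 45 moves have been played. Xavier has stayed in $S$, so Olivia has resisted.
\item If he plays $(p,8)$, the stage ends. Only pairs containing $p$ have been touched, so the next stage can begin.
\end{itemize}
Suppose that all four stages end in the second way, with $m$ detours in total. The last stage ends at move $41+2m$, and Xavier has stayed in $S$. If $m\ge1$, Olivia has resisted. If $m=0$, she plays $(8,5)$ at move 42. Xavier must then win field $5$ at move 43, and only $(5,8)$ does so. \qed
\end{proof}

\section{Results on optimal play}

\subsection{Upper bound}

The upper bound is \cite[Lemma 3]{BGKLN}. We include a short proof, using the same strategy, to keep the paper self-contained.

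\begin{lemma}\label{lem:upper}
Xavier can force a win within 43 moves.
\end{lemma}

\begin{proof}
Xavier plays $(4,4)$, mirrors seven times, and answers Olivia's eighth move $(4,b)$ with $(b,b)$. Put $b'=8-b$, so that $\{b,4,b'\}$ is a line, and let $A$ be the set of the six other fields. Xavier has spot $4$ in every field of $A\cup\{b'\}$. From now on he chooses field $b'$ when sent to the full field $4$. In whichever field he plays, he takes spot $b$ if it is free, and spot $b'$ otherwise.

We check by induction on the moves that, until Xavier has won five fields of $A$, this rule is legal and Olivia plays only in fields $b$ and $b'$.

Xavier is sent to a field $x\in A$ only by $(b,x)$ or $(b',x)$. He takes $(x,b)$ on the first visit and wins the field with $(x,b')$ on the second. A second visit requires a move of Olivia in field $b'$. So the first move that sends her to $b'$ is $(b',b')$, which is played once she has taken both $(b,4)$ and $(b,b')$, and which wins field $b'$. After it, spots $b,4,b'$ are marked in both fields $b$ and $b'$, so Xavier is sent only to fields of $A$. In particular he never plays in field $b$ again.

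Olivia is sent to $b$ at most eight times, and has eight spots there. She is sent to $b'$ at most five times, and has six spots there. Thus she never has a free choice, which completes the induction. It also shows that she can win no field other than $4$ and $b$.

Xavier therefore wins $b'$ and five fields of $A$ with at most $9+2+6+5=22$ marks, that is, by move 43. The fields he has not won are $4$, $b$ and some $h\in A$. Two fields meet all four border lines only if they are opposite corners. Since $h\ne b'$, Xavier has won a border line. \qed
\end{proof}

\subsection{Lower bound}

\begin{lemma}\label{lem:lower}
Against the strategy of Section~\ref{sec:strategy}, the only game that Xavier wins within 43 moves is that of Table~\ref{tab:game}.
\end{lemma}

\begin{proof}
Consider such a game. By Lemma~\ref{lem:double}, it starts with a double $(a,a)$. If Xavier mirrors Olivia's first two moves, she wins field $a$ with her third. So Lemma~\ref{lem:opening} applies for $k=1,\dots,8$ in turn, and Xavier plays as expected throughout the opening. By Lemma~\ref{lem:middle}, he does so throughout the middlegame. Lemma~\ref{lem:offcentre} then gives $a=4$, so moves 1--32 are those of the table. Lemma~\ref{lem:end} gives the remaining moves. \qed
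\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
In the game of Table~\ref{tab:game}, Xavier's fields after move 41 are $1,2,3,6,8$, which contain no line. He completes the line $\{2,5,8\}$ at move 43. The theorem now follows from Lemmas~\ref{lem:upper} and~\ref{lem:lower}. \qed
\end{proof}

\subsection{An optimal strategy's first moves}

According to \cite[Lemmas 6 and 7]{BGKLN}, an optimal strategy starts with one of the nine doubles and mirrors Olivia's first move. We can now say more.

\begin{corollary}
Every optimal strategy for Xavier starts with $(4,4)$ and mirrors Olivia's first two moves, whatever they are.

If Olivia's first three moves win field $4$, it mirrors her first seven moves and answers her eighth move $(4,b)$ with $(b,b)$. If she then keeps $(b,4)$ for last in field $b$, it also mirrors her next seven moves.
\end{corollary}

\begin{proof}
An optimal strategy wins within 43 moves, so it never reaches a position from which Olivia resists. Its first move is $(4,4)$ by Lemma~\ref{lem:lower}. The other claims follow from Lemmas~\ref{lem:opening} and~\ref{lem:middle}. \qed
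\end{proof}

\section{Conclusion}

When won fields remain playable, Ultimate Tic-Tac-Toe lasts exactly 43 moves if Xavier wins as fast as he can and Olivia delays as long as she can. The long-known winning strategy is therefore optimal, and against the defence given here each of Xavier's 22 moves is the only one that preserves a win by move 43. Our arguments show that the 80 first moves other than $(4,4)$ cannot force a win within 43 moves. They do not decide whether any of them forces a later win.

\end{document}
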